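# Random Order Breaks the Quadratic Barrier for Online Minimum-Cut Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

At zero temperature, the Ising model classifies the vertices of a graph through its label-consistent minimum cuts. The online algorithm of Herbster, Pasteris and Ghosh maintains these cuts in quadratic cumulative time. We ask whether that cost is necessary. Consider a graph with $m$ edges and polynomially bounded integer weights, and any fixed set of $\ell$ examples presented in uniformly random order. We maintain the exact minimum cut online in expected cumulative time $m^{1+o(1)}\sqrt{\ell}$. The main ingredient is a deterministic algorithm that handles any online sequence of examples of one label in cumulative time $m^{1+o(1)}$. We complement these results with two conditional lower bounds. Under the directed $k$-cycle hypothesis, adversarial order requires time $m^{2-o(1)}$, even on unweighted graphs of bounded degree. Under the orthogonal vectors hypothesis, the exponent of $\ell$ in the random-order bound cannot be lowered for weighted graphs.

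## 1 Introduction

Graph-based semi-supervised learning assumes that few edges join vertices with different labels. The most direct use of this assumption is to predict with a minimum cut that agrees with the labels seen so far [1]. Online, this means solving a flow problem that changes with every example.

Herbster, Pasteris and Ghosh [2] developed this approach as the zero-temperature limit of the Ising model. They proved mistake bounds for two strategies, `0-Ising` and `longest-path`, and implemented the second by augmenting paths in quadratic cumulative time. A single maximum flow can now be found in almost-linear time [3], but recomputing it after each example is still quadratic.

We show that the cost depends on the order of the examples. Our results are 1) an almost-linear algorithm when all online examples have the same label, 2) a bound of $m^{1+o(1)}\sqrt\ell$ for arbitrary labels in random order, and 3) conditional lower bounds for adversarial and for random order.

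The rest of this section defines the problem and reviews earlier work. Section 2 fixes notation and states the one data structure that we import. Section 3 presents the algorithms and lower bounds, and ends with a comparison to known bounds. The proofs are in the appendices.

**Minimum cuts at zero temperature.** Let $\mathcal G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges and positive integer weights $c_e\le m^{O(1)}$. We identify a labeling with the set $X$ of vertices labeled 1. Its *cutsize* $\phi(X)$ is the weight of the edges leaving $X$.

The learner receives $\mathcal G$ and a possibly empty initial sample $\mathcal S_0$. On trial $t=1,\dots,\ell$ it is shown a new vertex $i_t$, predicts its label, and receives $y_t\in\{0,1\}$. As in [2], $\top$ and $\bot$ are the sets of vertices labeled 1 and 0, respectively, by *every* minimum cut consistent with the current sample.

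A *minimum-cut predictor* is an algorithm that always predicts 1 on $\top$ and 0 on $\bot$. Both strategies of [2] are minimum-cut predictors. Our lower bounds apply to all such predictors. Our algorithm maintains $\top$, $\bot$ and the minimum cutsize, but does not implement the particular rules that [2] uses outside $\top\cup\bot$.

**Maintaining a minimum cut online.** Incremental maximum flow can be approximated, or compared with one fixed threshold, in almost-linear total time [4]. Neither guarantee identifies the exact cut after every update.

When sources are added and the sinks stay fixed, the parametric algorithm of Gallo, Grigoriadis and Tarjan [5] is exact and takes time $\tilde O(nm)$. For bipartite matching with one side arriving online, Bosek et al. [6] obtain $O(m\sqrt n)$. Bernstein, Holm and Rotenberg [7] showed that the shortest augmenting paths in that problem have total length $O(n\log^2 n)$, without a comparably fast way to find them. Our amortization adapts their idea of measuring progress against an ideally balanced flow.

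For general incremental flow, Dahlgaard [8] gave conditional lower bounds for dense unit-capacity graphs and sparse capacitated graphs. Saranurak and Wang [9] prove a conditional $m^{2-o(1)}$ bound with capacities, and leave open whether it holds with unit capacities.

## 2 Preliminaries

For disjoint sets, $c(X,Y)$ is the weight of the edges between $X$ and $Y$. For a vector $b$ indexed by vertices, $b(X):=\sum_{v\in X}b_v$. Define
$$a_v:=1+\deg(v),\qquad \operatorname{vol}(X):=a(X),\qquad M:=\operatorname{vol}(V)=n+2m,$$
where the degree counts edges without their weights.

For disjoint $P,N\subseteq V$, consider the minimizers of $\phi$ subject to $P\subseteq X\subseteq V\setminus N$. They are closed under intersection because $\phi$ is submodular. We write $X[P,N]$ for the smallest one.

**Lemma 1.** *If $P\subseteq P'$ and $N\supseteq N'$, then $X[P,N]\subseteq X[P',N']$.*

*Proof.* Call the two sets $X$ and $X'$. Their intersection is feasible for the first problem and their union for the second. By submodularity both are optimal, so $X\subseteq X\cap X'$. ∎

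This standard fact is the counterpart for $\top$ of the label-monotonicity studied in [2].

### 2.1 Minimum-ratio cycles

Suppose each edge of an oriented multigraph has a *length* $\lambda_e>0$ and a *gradient* $g_e$. A *circulation* is a signed edge vector $\Delta$ with zero net flow at every vertex. Put $\|\Delta\|:=\sum_e\lambda_e|\Delta_e|$.

We use the fully dynamic minimum-ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [4]. The following restates it together with its dynamic-tree bookkeeping of flows (see also [3]).

**Theorem 2** ([4]). *There is $\kappa=M^{-o(1)}$, with $\kappa\le 1/2$, for which the following holds. Given $\eta=M^{-o(1)}$, a deterministic data structure maintains a multigraph with $O(M)$ vertices and edges. Lengths, reciprocal lengths and absolute gradients are at most $\exp(\log^{O(1)}M)$. The structure supports inserting an edge with zero flow, deleting an edge, reading an edge's flow, and an operation* `step`. *A* `step` *does one of the following.*

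1. *It certifies that $g\cdot\Delta\ge-\frac12\|\Delta\|$ for every circulation $\Delta$.*
2. *It adds to the flow a circulation with $g\cdot\Delta=-\kappa\eta$ and $\|\Delta\|\le\eta$. It then lists some edges for the caller to reinsert, including all those whose absolute flow is at least $\eta/\lambda_e$.*

*Initialization takes time $M^{1+o(1)}$. The amortized time per operation and the amortized number of edges listed per step are $M^{o(1)}$.*

We call this structure the *solver*. As in [3, 4], arithmetic uses polylogarithmically many bits. The constants in our analysis leave room for rounding lengths and gradients.

## 3 Running Time Analysis

We first solve the problem in which the cut can only grow (Section 3.1). We then enclose the true cut between growing and shrinking cuts at every time scale. In random order the regions between these cuts are small on average (Section 3.2). Section 3.3 gives the lower bounds.

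### 3.1 One-sided games

A *one-sided game* starts with a set $P$, given by a membership test taking time $O(\log m)$, and with $Z:=V\setminus P$. An adversary then makes moves of two kinds.

- `release`$(v)$, for $v\in Z$, removes $v$ from $Z$.
- `label`$(v)$, for $v\notin Z$, adds $v$ to $P$.

By Lemma 1, the set $X[P,Z]$ only grows. After each move the player must list the vertices that have entered it.

**Theorem 3** (Proof in Appendix A). *After one initialization taking time $m^{1+o(1)}$, a deterministic algorithm can play any number of consecutive one-sided games on $\mathcal G$. A game with $q$ moves, in which the set $R$ is released, takes amortized time $m^{o(1)}(1+q+\operatorname{vol}(R))$.*

The algorithm keeps a set $U$ of vertices known to lie in $X[P,Z]$, initially $P$. The *free* vertices are $W:=V\setminus(U\cup Z)$. An edge is *live* if it has an endpoint in $W$ and none in $U$. Live edges carry an antisymmetric flow $f$ with $|f_e|<c_e$. Each free vertex $v$ has

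- a *demand* $d_v:=c(\{v\},U)$,
- a net *outflow* $x_v$ along live edges, and
- a *floor* $b_v$, satisfying $b_v<x_v$ and $b_v\le d_v$.

The aim is to raise every floor to its demand.

Identify all of $Z$ with one root $r$. A live edge $\{v,w\}$ gives two *arcs*, and the arc $v\to w$ has *slack* $c_{vw}-f(v,w)$. Each free vertex also has a *floor arc* $v\to r$, with slack $s_v:=x_v-b_v$. Sending flow along a floor arc decreases $x_v$, and sending flow against it increases $x_v$.

Let $C$ be the total edge weight, and set
$$\delta:=\frac1{2M},\qquad \tau:=\frac1{8M^3C},\qquad \alpha:=\frac1{\log_2(1/\tau)}.$$
The routine `center` uses the solver to decrease the barrier
$$\Phi:=\sum_{\text{arcs }j}s_j^{-\alpha}$$
until a `step` returns a certificate. This use of a power barrier follows [3, 4].

```
release(v):  move v from Z to W
             give the edges from v to Z zero flow; keep all other flows
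             compute d_v and x_v;  b_v ← min(d_v, x_v − τ);  repair()

label(v):    if v ∈ W then absorb(v)
             repair()

absorb(u):   for each live edge {u,w} with w ∈ W:
                 d_w ← d_w + c_uw;   b_w ← b_w + f(u,w)
             delete the live edges and the floor arc of u
             move u to U and report it

repair():    while some v ∈ W has b_v < d_v − δ:
                 center()
                 if s_v ≥ τ then b_v ← b_v + min(s_v/2, d_v − b_v)
                 else absorb(v)
```
Figure 1: Playing a one-sided game

The difficulty is to bound the number of times a floor is raised. We show that each raise by $s_v/2$ lowers a second potential by $\Omega(1/\log m)$. That potential is defined by an optimally balanced flow, which the algorithm never computes.

### 3.2 Examples in random order

Assume that minimum cuts are unique; Appendix B arranges this by a perturbation. Let $P_t$ and $N_t$ be the vertices labeled 1 and 0 after trial $t$, including those of $\mathcal S_0$. Put
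$$X(s,t):=X[P_s,N_t],\qquad X_t:=X(t,t).$$
For $a\le t$, Lemma 1 gives $X(a,t)\subseteq X_t\subseteq X(t,a)$. The upper set ignores the negative examples after time $a$, and the lower set ignores the positive ones. Each can therefore be followed by a one-sided game. Their *gap* is
$$D_a(t):=X(t,a)\setminus X(a,t),$$
which grows with $t$.

For $a\ge1$, the *span* $h(a)$ is the largest power of two dividing $a$, and the *parent* of $a$ is $a^-:=a-h(a)$. Set $h(0):=\infty$ and $D_{0^-}(t):=V$.

> At each time $a\ge 0$, start two games and run them until time $a+h(a)$.
>
> **Rising game.** Start with $P=X_a$. Release each vertex of $D_{a^-}(t)\setminus(X_a\cup N_a)$ as it appears. Label $i_t$ when $t>a$ and $y_t=1$.
>
> **Falling game.** Start with $P=V\setminus X_a$. Release each vertex of $(D_{a^-}(t)\cap X_a)\setminus P_a$ as it appears. Label $i_t$ when $t>a$ and $y_t=0$.
>
> On trial $t$, update the running games from oldest to newest, making releases before labels. Set $X_t:=X(t,t-1)$ if $y_t=1$, and $X_t:=X(t-1,t)$ otherwise.

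Figure 2: Maintaining the label-consistent minimum cut

**Theorem 4** (Proof in Appendix B). *On a connected graph with $m$ edges and polynomially bounded positive integer weights, a deterministic online algorithm maintains $\top$, $\bot$ and the minimum cutsize exactly after every example. It knows neither $\ell$ nor the examples in advance. For every $\mathcal S_0$ and $\ell\ge1$, its cumulative time is at most*

1. *$m^{1+o(1)}\sqrt\ell$ in expectation, when any fixed set of $\ell$ examples is presented in uniformly random order;*
2. *$m^{1+o(1)}$, when the $\ell$ examples have the same label and arrive in any order;*
3. *$m^{1+o(1)}\ell$ in all cases.*

In random order, knowing $\top$ already gives a useful predictor. The following bound uses a standard compression argument, and we include it for completeness.

**Proposition 5** (Proof in Appendix B). *Predict 1 exactly on $\top$. If a fixed set of $\ell$ examples arrives in uniformly random order and the final minimum cutsize is $\phi$, then the expected number of mistakes is at most $(3\phi+1)(1+\ln\ell)$.*

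### 3.3 Lower bounds

We use two hypotheses, both against randomized algorithms.

- The *directed $k$-cycle hypothesis* [10]: for every $\varepsilon>0$ there is a $k$ such that directed $k$-cycles in graphs with $m$ arcs cannot be detected in time $O(m^{2-\varepsilon})$.
- The *orthogonal vectors hypothesis*: for every $\varepsilon>0$, time $O(N^{2-\varepsilon})$ does not suffice to decide whether two sets of $N$ Boolean vectors of dimension $\lceil\log^2N\rceil$ contain an orthogonal pair. This follows from the strong exponential time hypothesis [11].

**Theorem 6** (Proof in Appendix C). *Assume the directed $k$-cycle hypothesis and let $\varepsilon>0$. No minimum-cut predictor has cumulative time $O(m^{2-\varepsilon})$ in adversarial order, even on simple unweighted graphs of maximum degree 7. Also, no algorithm maintains the exact maximum flow value in an undirected unit-capacity graph under $m$ edge insertions in total time $O(m^{2-\varepsilon})$.*

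The second statement answers the question from [9], under this hypothesis.

**Theorem 7** (Proof in Appendix C). *Assume the orthogonal vectors hypothesis and let $\varepsilon>0$. On graphs with polynomially bounded integer weights, no minimum-cut predictor has expected cumulative time $m^{1+o(1)}\ell^{1/2-\varepsilon}$ in random order.*

**Discussion.** We compare four ways to process all $n$ vertices, writing $\phi$ for the final cutsize.

| Method | Cumulative time | Restriction |
|---|---|---|
| (I) Augmenting paths [2] | $O(\max(\phi,n)\,m)$ | unweighted graphs |
| (II) Recomputation with [3] | $m^{1+o(1)}n$ | none |
| (III) Parametric flow [5] | $\tilde O(nm)$ | one online label |
| (IV) Theorem 4 | $m^{1+o(1)}$ | one online label |
| | $m^{1+o(1)}\sqrt n$ | random order |

On sparse graphs, (IV) lowers the random-order bound from quadratic to $n^{3/2+o(1)}$. In adversarial order, Theorem 6 shows that (I) is conditionally optimal there, up to subpolynomial factors.

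When $\phi$ is small there is a simpler alternative in random order: recompute $\top$ only after a mistake, and apply Proposition 5. Our improvement matters when $\phi$ is well above $\sqrt n$, as happens with a constant rate of label noise.

The factor $m^{o(1)}$ inherited from [4] is large, so we make no practical claim. The hard instances of Theorem 7 have $\ell=m^{2/3+o(1)}$. We do not know whether the random-order bound is tight when $\ell$ is proportional to $m$. We also do not know whether `longest-path` itself can be implemented within that bound.

# Technical Appendices

## A One-sided games (proof of Theorem 3)

When `absorb`$(u)$ deletes a live edge $\{u,w\}$, both $x_w$ and $b_w$ increase by $f(u,w)$, which is less than $c_{uw}$. Hence $s_w$ is unchanged and $b_w\le d_w$ is preserved. A raise leaves its slack positive, and every arc created by a release has slack at least $\tau$.

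We always have $b_v\ge-2C-1$ and $x_v\le C$. Thus every slack is at most $3C+1\le1/\tau$. Note that $\tau^{-\alpha}=2$.

### A.1 Centering

The solver holds the live edges and the floor arcs, on the vertex set $W\cup\{r\}$. It stores each edge's change in flow since its last insertion. Let $\bar s_j$ be the slack of arc $j$ at that insertion. An edge with forward arc $j$ and backward arc $j'$ is given
$$\lambda_e:=\bar s_j^{-1-\alpha}+\bar s_{j'}^{-1-\alpha},\qquad g_e:=\bar s_j^{-1-\alpha}-\bar s_{j'}^{-1-\alpha}.$$
For a floor arc the backward term is omitted. We reinsert an edge whenever the solver lists it or Figure 1 alters it. Take $\eta:=\kappa/100$. The routine `center` calls `step` until it obtains a certificate.

**Lemma 8.** *Each step that adds a circulation keeps all slacks positive and decreases $\Phi$ by at least $\alpha\kappa\eta/2$. After* `center`, *every directed path $Q$ of arcs from a free vertex $v$ to $r$ satisfies*
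$$\frac1{s_v}\le4\sum_{j\in Q}\frac1{s_j}.\tag{1}$$

*Proof.* For an arc $j$ of edge $e$ we have $\lambda_e\ge1/(2\bar s_j)$. So $|s_j-\bar s_j|\le2\eta\bar s_j$ between steps, and $|s_j-\bar s_j|\le4\eta\bar s_j$ along a step. Along a step it follows that
$$|s_j^{-1-\alpha}-\bar s_j^{-1-\alpha}|\le10\eta\,\bar s_j^{-1-\alpha}.$$
The derivative of $\Phi$ in direction $\Delta$ is therefore at most
$$\alpha\big(g\cdot\Delta+10\eta\|\Delta\|\big)\le\alpha(-\kappa\eta+10\eta^2)\le-\alpha\kappa\eta/2.$$

For (1), we may assume that $Q$ is simple and is not the floor arc of $v$. Consider the unit circulation that goes from $r$ to $v$ against this floor arc and returns along $Q$. The floor arc contributes $-\frac12\bar s_v^{-1-\alpha}$ to $g\cdot\Delta+\frac12\|\Delta\|$. Each $j\in Q$ contributes at most $\frac32\bar s_j^{-1-\alpha}$. The certificate gives
$$\bar s_v^{-1-\alpha}\le3\sum_{j\in Q}\bar s_j^{-1-\alpha}\le\Big(3\sum_{j\in Q}\bar s_j^{-1}\Big)^{1+\alpha}.$$
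Take roots and use $|s_j-\bar s_j|\le2\eta\bar s_j$. ∎

### A.2 Correctness

For $Y\subseteq W$, let $\hat c(Y)$ be the weight of the live edges leaving $Y$. This function is submodular, and
$$\phi(U\cup Y)-\phi(U)=\hat c(Y)-d(Y),\qquad \hat c(Y)\ge x(Y)\ge b(Y).\tag{2}$$

**Lemma 9.** *We always have $U\subseteq X[P,Z]$, with equality when* `repair` *ends.*

*Proof.* By Lemma 1, the adversary's moves preserve the inclusion. So does absorbing a labeled vertex. Suppose that `repair` absorbs $v$, so that $s_v<\tau$.

Let $X$ be the set reachable from $v$ through arcs of slack at least $4n\tau$. If $r\in X$, then (1), applied to a simple path, gives $s_v\ge\tau$. Hence $X\subseteq W$.

At most $M$ arcs leave $X$, including all its floor arcs, and each has slack below $4n\tau$. Their total slack is
$$\big(\hat c(X)-x(X)\big)+\big(x(X)-b(X)\big)=\hat c(X)-b(X)<4nM\tau\le\delta.$$

Put $Y:=X[P,Z]\setminus U$, and suppose $v\notin Y$. By submodularity and (2),
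$$\hat c(X\cup Y)-\hat c(Y)\le\hat c(X)-\hat c(X\cap Y)<b(X\setminus Y)+\delta<d(X\setminus Y).$$
The last inequality uses $b\le d$ and $b_v<d_v-\delta$. Thus $U\cup X\cup Y$ is feasible and has smaller cutsize than $U\cup Y$, a contradiction. So $v\in X[P,Z]$.

When `repair` ends, (2) gives $\hat c(Y)-d(Y)\ge-n\delta>-1$ for every $Y\subseteq W$. The left side is an integer, so it is nonnegative. Therefore $U$ is a minimizer, and it equals the smallest one. ∎

### A.3 The number of raises

For any flow $f'$ on the live edges with $|f'_e|\le c_e$, put
$$\mu_w(f'):=1+\frac{x_w(f')-b_w}{\tau a_w}.$$
Define
$$\Psi:=\max_{f'}\sum_{w\in W}a_w\ln\mu_w(f'),$$
where the maximum is over flows with every $\mu_w(f')>0$. The current flow has every $\mu_w\ge1$, so $\Psi\ge0$. The maximum is attained, and always $\mu_w(f')\le\tau^{-2}$.

Fix a maximizer $f^*$, with outflows $x^*$ and values $\mu^*$. First-order optimality says that
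$$\sum_{w\in W}\frac{x_w(f')-x_w^*}{\mu_w^*}\le0\qquad\text{whenever }|f'|\le c.\tag{3}$$
In particular, if $u,w\in W$ are adjacent and $\mu_u^*<\mu_w^*$, then $f^*(u,w)=c_{uw}$.

Put $\Lambda:=1+\ln M$. The next lemma is the main step. It compares the algorithm's slack at a vertex with the ideal slack there.

**Lemma 10.** *After* `center`, *every free vertex $v$ satisfies $\tau(\mu_v^*-1)\le4\Lambda s_v$.*

*Proof.* Let $\nu:=\tau(\mu_v^*-1)$, and assume $\nu>0$. Put
$$H:=\{w\in W:\mu_w^*\ge\mu_v^*\},\qquad Y:=W\setminus H.$$
Keep only the arcs from $H$ to $H\cup\{r\}$. We first show that, for every $X\subseteq H$,
$$\sum_{\text{kept arcs }j\text{ leaving }X}s_j\ \ge\ \nu\operatorname{vol}(X).\tag{4}$$

Let $O:=(H\setminus X)\cup\{r\}$. The current flow satisfies
$$f(X,O)=x(X)+f(Y,X)\le x(X)+c(Y,X).$$
The flow $f^*$ saturates every edge from $Y$ to $X$, so
$$c(X,O)\ge f^*(X,O)=x^*(X)+c(Y,X).$$
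The left side of (4) is therefore
$$c(X,O)-f(X,O)+x(X)-b(X)\ge x^*(X)-b(X)=\sum_{w\in X}\tau a_w(\mu_w^*-1),$$
which proves (4). In particular, $r$ is reachable from $v$ by kept arcs.

Give each kept arc $j$ the length $1/s_j$, and let $\rho$ denote distance from $v$. Put $X_\theta:=\{w\in H:\rho(w)\le\theta\}$. Divide (4) for $X_\theta$ by $\operatorname{vol}(X_\theta)$, and integrate over $0\le\theta<\rho(r)$.

An arc $j$ with tail $w$ leaves $X_\theta$ during an interval of length at most $1/s_j$. During that interval $X_\theta\supseteq X_{\rho(w)}$. At most $a_w$ arcs have tail $w$. Hence
$$\nu\rho(r)\le\sum_{w:\ \rho(w)<\rho(r)}\frac{a_w}{\operatorname{vol}(X_{\rho(w)})}\le\sum_{i=1}^M\frac1i\le\Lambda.$$
Applying (1) to a shortest path gives $1/s_v\le4\Lambda/\nu$. ∎

**Lemma 11.** *A game makes $O(\operatorname{vol}(R)\log^2M)$ raises.*

*Proof.* We follow $\Psi$. Centering does not change it.

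*Release of $v$.* Restrict a new maximizer to the previously live edges. This preserves $\mu_w$ for each previously free $w$. So $\Psi$ increases by at most $2a_v\ln(1/\tau)$.

*Absorption of $u$.* Extend a new maximizer by the algorithm's flow on the deleted edges. The change of floors in `absorb` ensures that $\mu_w$ is the same in both problems for $w\ne u$. In the old problem this extension has $\mu_u\ge1$. So $\Psi$ does not increase.

*Raise of $b_v$ by $\sigma$.* Let $f^*$ be the maximizer before the raise. By concavity of the logarithm and (3), any flow $f'$ has new objective at most
$$\Psi+\frac1\tau\sum_w\frac{x_w(f')-x_w^*}{\mu_w^*}-\frac{\sigma}{\tau\mu_v^*}\ \le\ \Psi-\frac{\sigma}{\tau\mu_v^*}.$$
A raise requires $s_v\ge\tau$, so Lemma 10 gives $\tau\mu_v^*\le5\Lambda s_v$. A raise by $s_v/2$ thus decreases $\Psi$ by at least $1/(10\Lambda)$.

Since $\Psi$ starts at zero and stays nonnegative, there are at most $20\Lambda\ln(1/\tau)\operatorname{vol}(R)$ such raises. Any other raise sets $b_v=d_v$, after which $v$ is not raised again until a neighbor is absorbed. There are at most $\operatorname{vol}(R)$ of these. ∎

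### A.4 Running time

A release increases $\Phi$ by at most $4a_v$, and a raise increases it by at most 4. An absorption only removes terms. By Lemma 11, the total increase is $O(\operatorname{vol}(R)\log^2M)$.

It follows that every slack is at least $\Phi^{-1/\alpha}\ge\exp(-O(\log^2M))$, so the numerical assumptions of Theorem 2 hold. By Lemma 8, it also follows that at most $M^{o(1)}\operatorname{vol}(R)$ steps add a circulation.

Each certifying step is followed by a raise or an absorption. Releasing or absorbing $v$ takes $O(a_v)$ solver operations and membership tests, and a raise takes $O(1)$. A queue holds the vertices that need repair. At the end of a game we delete the remaining $O(\operatorname{vol}(R))$ edges, so that the solver can be reused. Theorem 2 and Lemma 9 now give Theorem 3. ∎

## B Random order (proofs of Theorem 4 and Proposition 5)

### B.1 Correctness

Multiply all weights by $n+1$. Add a vertex with initial label 0, joined to every other vertex by a unit edge. The cutsize becomes $(n+1)\phi(X)+|X|$, whose unique minimizer is the smallest minimum cut of $\mathcal G$. Thus $X_t$ in the new graph is $\top$ in the old one. A second run with the labels exchanged gives $\bot$. We work in the new graph, whose volume $M$ is still $O(m)$.

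One preliminary game computes $X_0$. For each vertex we record the times at which its membership in $X_t$ changes, so binary search tests membership in any $X_a$. We update the cutsize by scanning the edges of the vertices that change.

The lifetime of the games started at $a\ge1$ lies within that of their parent. For $t$ in this lifetime, Lemma 1 gives
$$X(a^-,t)\subseteq X(a,t)\subseteq X_a\subseteq X(t,a)\subseteq X(t,a^-).$$
Assume inductively that the parent is correct. Then the rising game has released all of $X(t,a)\setminus X_a$. The same is immediate for $a=0$. In particular, its `label` moves are legal.

The set $X(t,a)$ is feasible in this game, and every set feasible in the game is consistent with $(P_t,N_a)$. So the game computes $X(t,a)$. By complementation and uniqueness, the falling game computes $V\setminus X(a,t)$. Together they report exactly the vertices of $D_a(t)$.

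Finally, $N_t=N_{t-1}$ if $y_t=1$, and $P_t=P_{t-1}$ if $y_t=0$. This justifies the last line of Figure 2.

### B.2 Running time

There are $O(\log(\ell+1))$ spans, and two solvers suffice for each. The games started at time 0 cost $m^{1+o(1)}$. By Theorem 3, it remains to bound, for each power of two $h\le\ell$,
$$T_h:=\sum_{a\le\ell:\ h(a)=h}\operatorname{vol}\big(D_{a-h}(\min(a+h,\ell))\big).$$
The sum runs over disjoint *blocks* $(a-h,\min(a+h,\ell)]$, each with at most $2h$ trials.

Always $T_h\le M\ell/h$, which proves part 3. If all labels are equal, then $X_t$ is monotone in $t$. The gaps in the sum are then disjoint, so $T_h\le M$. This proves part 2. Part 1 follows from the next lemma.

**Lemma 12.** *In uniformly random order, $\mathbb E\,T_h=O(M\sqrt\ell\log\ell)$ for $\ell\ge2$.*

*Proof.* Generate the order by giving the examples independent uniform arrival times in $[0,1]$. Let $X^{p,q}$ be the minimum cut determined by $\mathcal S_0$, the positive examples arriving by time $p$, and the negative examples arriving by time $q$.

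For $p\le q$, Lemma 1 gives $X^{p,q}\subseteq X^{q,p}$. Therefore
$$\Pr[v\in X^{q,p}\setminus X^{p,q}]=\Pr[v\in X^{q,p}]-\Pr[v\in X^{p,q}].$$
The two probabilities concern the same event under two product distributions on subsets of the examples. Put $\beta:=\arcsin\sqrt q-\arcsin\sqrt p$. In each coordinate the Hellinger affinity is
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos\beta.$$
The total variation distance is thus at most $\sqrt{1-\cos^{2\ell}\beta}\le\beta\sqrt\ell$. Consequently
$$\mathbb E\operatorname{vol}(X^{q,p}\setminus X^{p,q})\le M\sqrt\ell\,\big(\arcsin\sqrt q-\arcsin\sqrt p\big).\tag{5}$$

Let $K:=\lfloor\ell/(40h\ln\ell)\rfloor$. If $K\le1$, then $T_h\le M\ell/h=O(M\log\ell)$. Otherwise divide $[0,1]$ into $K$ equal cells. By Chernoff's bound, with probability at least $1-2\ell^{-4}$, every cell receives between $20h\ln\ell$ and $160h\ln\ell$ examples.

On this event, each block lies within a *window* of two adjacent cells, and each window contains $O(\log\ell)$ blocks. By Lemma 1, the gap of a block lying in the window $(p,q]$ is contained in $X^{q,p}\setminus X^{p,q}$.

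Now sum (5) over all windows. Each point lies in at most two of them, so the arcsine differences total at most $\pi$. The exceptional event contributes $O(M)$ to the expectation. ∎

### B.3 Proof of Proposition 5

Fix the set of the first $t$ examples. Decompose a maximum flow from the positive to the negative examples into at most $\phi$ unit paths. The set $\top$ consists of the vertices reachable from positive examples in the residual graph.

Mark the endpoints of these paths. For each edge leaving $\top$, mark a positive example from which its inner endpoint is reachable. If $\top=V$, mark one positive example. At most $3\phi+1$ examples are marked.

Remove an unmarked example. The flow remains feasible and maximum, so $\top$ remains a minimum cut. The new smallest minimum cut $\top'\subseteq\top$ contains the inner endpoint of every edge leaving $\top$, and is nonempty if $\top$ is. If $\top'\ne\top$, connectivity gives an additional cut edge, which is impossible. Hence $\top'=\top$.

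An unmarked example would therefore be predicted correctly if it came last. So trial $t$ is a mistake with probability at most $(3\phi+1)/t$. Sum over $t$. ∎

## C Lower bounds (proofs of Theorems 6 and 7)

### C.1 Proof of Theorem 6

We combine color coding, the standard simulation of an arc by undirected edges (also used in [9]), and the idea of canceling earlier insertions, as in [8].

**From cycles to reachability.** Given a digraph with $m$ arcs, color its vertices uniformly with $\mathbb Z_k$. Keep only the arcs from color $i$ to color $i+1$. Split each vertex of color 0 into a copy $s$ with its outgoing arcs and a copy $t$ with its incoming arcs. A path from $s$ to $t$ gives a $k$-cycle, and any fixed $k$-cycle survives with probability at least $k^{-k}$. It thus suffices to answer $O(m)$ reachability questions $(s,t)$.

Add a vertex with an arc to every other vertex, to make the underlying graph connected. Then replace every vertex by a directed cycle of length at least 3, with a separate vertex for each incident arc and each question involving it. The answers are unchanged, and the resulting digraph $H$ has size $O(m)$.

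**The graph.** A *pendant* is a new vertex of degree one. An unlabeled pendant agrees with its neighbor in every minimum cut and contributes nothing to the cutsize.

For each arc $(v,w)$ of $H$, create the edge $\{v,w\}$, a pendant at $v$ and a pendant at $w$. For each question $(s,t)$, create three pendants at $s$ and three at $t$. This graph is simple and connected, has $O(m)$ edges, and has maximum degree at most 7.

**The examples.** First, for each arc $(v,w)$, label its pendant at $v$ with 0 and its pendant at $w$ with 1. For a labeling $\boldsymbol u$ of $H$, this arc contributes
$$|u_v-u_w|+u_v+(1-u_w)=1+2\cdot\mathbf 1[u_v=1,\ u_w=0].$$
Let $B(\boldsymbol u)$ count the arcs for which the indicator is 1.

To answer $(s,t)$, label two pendants at $s$ with 1 and one pendant at $t$ with 0. Up to a known constant, the cutsize is now
$$2B(\boldsymbol u)+2(1-u_s)+u_t.\tag{6}$$

- If $t$ is reachable from $s$, every labeling with $u_t=0$ costs at least 2, while the all-ones labeling costs 1. The minimum is 1, and $t\in\top$.
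- Otherwise, the set reachable from $s$ costs 0. The minimum is 0, and $t\in\bot$.

Query a second pendant at $t$. The prediction reveals the answer. Give this pendant the label 1. Then label the third pendant at $s$ with 0, and one further pendant at $s$ with 0. To provide this last pendant, we attach four pendants at $s$ in all, rather than three. The degree bound is kept by deleting one oppositely labeled pair of arc pendants at $s$, which changes the cutsize only by a constant.

These last three labels cancel the last two terms of (6), so we can proceed to the next question. The whole sequence has length $O(m)$. A predictor with cumulative time $O(m^{2-\varepsilon})$ would therefore detect $k$-cycles in that time for every fixed $k$.

**Maximum flow.** Add a source and a sink. Replace each label by the insertion of a unit edge from that pendant to the source (label 1) or the sink (label 0). The maximum flow value gives the minimum of (6), and hence each answer. ∎

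### C.2 Proof of Theorem 7

We use the number of examples seen so far as a clock, which steps through about $\sqrt\ell$ queries.

**Gates.** The initial sample labels two vertices, $\mathbf 0$ and $\mathbf 1$, with 0 and 1. All other vertices are *gates* in layers $0,\dots,6$, each taking inputs from the preceding layer. Put $K_i:=n^{6-i}$.

A gate in layer $i$, with $p$ inputs and integer threshold $T\ge0$, has an edge of weight $K_i$ to each input. It also has an edge of weight $2TK_i$ to $\mathbf 0$ (omitted if $T=0$) and an edge of weight $(p+1)K_i$ to $\mathbf 1$.

If $j$ inputs have label 1, changing the gate from 0 to 1 changes the cost of these edges by $K_i(2T-1-2j)$. Its edges to the next layer have total weight below $K_i$. Hence, in every label-consistent minimum cut, an unlabeled gate is 1 exactly when at least $T$ of its inputs are 1. Constants, AND and OR are special cases.

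**The construction.** Let $A,B$ be the two sets of $N$ vectors, of dimension $d$. Split $A$ into groups $a^1,\dots,a^q$ with $q:=\lceil N^{1/3}\rceil$, repeating vectors in the last group if necessary. Put
$$w:=\lceil100(q+2)\ln(q+2)\rceil,\qquad z:=(q+2)w.$$
For each group, build the following layers.

0. There are $z$ *positive ticks*, which are constant-0 gates, and $z$ *negative ticks*, which are constant-1 gates.
1. For $1\le j\le q$, the gate $F_j$ is 1 when at least $jw$ positive ticks are 1. The gate $G_j$ is 1 when fewer than $(j+1)w$ negative ticks are 0.
2. $S_j:=F_j\wedge G_j$.
3. For $1\le i\le d$, $C_i:=\bigvee_{j:\,a^j_i=1}S_j$.
4. For $b\in B$, $O_b:=\bigvee_{i:\,b_i=1}C_i$.
5. $O:=\bigwedge_{b\in B}O_b$.
6. There are $z$ *probes*, each a copy of $O$.

The examples label the positive ticks with 1, and the negative ticks and probes with 0. Thus
$$\ell=3z=N^{2/3+o(1)},\qquad m=O(zq+Nd)=N^{1+o(1)},$$
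and the weights are polynomially bounded.

Say that the clock *reads $j$* when the numbers of revealed positive and negative ticks both lie in $[jw,(j+1)w)$. Then $S_j$ is the only gate of layer 2 with label 1. So $O=0$ exactly when some $b\in B$ is orthogonal to $a^j$. A probe queried at that moment reveals this answer.

**Random order.** Give the examples independent uniform arrival times, and put
$$I_j:=\Big[\frac{j+1/3}{q+2},\ \frac{j+2/3}{q+2}\Big].$$
By Hoeffding's inequality, a tick count at an endpoint of $I_j$ deviates from its mean by $w/3$ or more with probability at most $2e^{-2w^2/(9z)}\le2(q+2)^{-22}$. No probe arrives in $I_j$ with probability at most $e^{-w/3}$. So with probability at least $1/2$, for every $j$ some probe is queried while the clock reads $j$.

The reduction can check this event, and draws orders until it holds. Conditioning on it at most doubles the predictor's expected time. Running the predictor on all $O(N^{2/3})$ groups solves the orthogonal vectors instance in expected time
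$$N^{2/3}\cdot N^{1+o(1)}\cdot N^{(2/3)(1/2-\varepsilon)}=N^{2-2\varepsilon/3+o(1)},$$
where we may assume $\varepsilon\le1/2$. This contradicts the hypothesis. ∎
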